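# On the price of bounded states in a chain of integrators subject to unmatched perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain of $n\ge2$ integrators with bounded unmatched perturbations is considered, starting from rest and with exact measurements. Growing gains drive its first state to zero, but they can make other states unbounded even when this is avoidable. Feedback is therefore compared, on each perturbation, with the controls that know this perturbation in advance and keep $|x_1|\le1/\psi(t)$, where $\psi$ is a given regular function increasing to infinity. Let $2\le r\le n$ and $x_{n+1}=u$, and let $J$ be the least peak of $x_{r+1}$ over such controls. Consider the causal controllers that guarantee $|x_{r+1}|\le R\psi^\theta(1+J)$, for some $R$, on a ball of perturbations. For every $\theta>0$, the infimum over these controllers of the worst-case value of $\psi|x_1|$ is exactly $2\lceil(r-1)/\theta\rceil-2$. For $\theta=0$, the best error is of order $\ln\psi/\psi$, against $\psi^{-1/r}$ for linear controllers. If $x_{r+1}$ only has to be bounded whenever $J$ is finite, the infimum is $2$. The upper bounds are obtained by explicit output feedbacks.

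## 1. Introduction

Rejection of perturbations that do not enter through the control channel is a basic problem of robust control, and the chain of integrators is its standard model. A design for this model can be judged by three properties:

- (i) **Accuracy:** the regulated state should converge at a prescribed rate for every bounded perturbation.
- (ii) **Internal effort:** the other states and the input should be no larger than the perturbation at hand requires.
- (iii) **Causality:** neither the future of the perturbation nor its regularity is known.

Linear feedback with a growing gain $\psi(t)$ gives hyperexponential convergence under matched perturbations [3]. Labbadi and Efimov extended this approach to unmatched perturbations, first for two integrators [2] and then for any order [1]. In [1], $x_1$ converges to zero, with a perturbation term of order $1/\psi$, and $x_2$ is bounded. Bounds for $x_3,\dots,x_n$ are given in two situations: the perturbations are smooth, or the gain is saturated. Saturation sacrifices the convergence of $x_1$.

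There are rough perturbations, however, for which a suitable control gives both $|x_1|\le1/\psi$ and a bounded state. Section 7 exhibits one for which $u\equiv0$ does so, while the third-order law of [1] makes $x_3$ unbounded. This raises the following question. *Can one feedback keep each state bounded whenever some control can, and how much accuracy must it give up?*

Comparison with a clairvoyant control is the subject of competitive control. For quadratic costs the optimal ratio is known, and it is achieved by a linear controller [4, 5]. Funnel control enforces a prescribed error envelope [6], but it does not compare the effort with the least one possible for the given perturbation. Limits on accuracy in terms of the integral of the gain are derived in [7].

The closest ideas come from other areas. Giving an online algorithm a wider tolerance than its offline competitor is known as resource augmentation [8]. In jitter control, a buffer twice as large is needed to match the offline optimum, and it suffices [9]. Choosing a smoothing window by testing the data is the principle of Lepski's method [10, 11], and discarding small differences between successive scales is that of wavelet thresholding [12]. Seeber and Haimovich adapt a window causally to obtain an optimal differentiator, with a known derivative bound and an unknown noise level [13]; see [14] for arbitrary orders. In our problem the tolerance is known and the derivative bound is not.

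This paper answers the question for deterministic causal controllers, linear or not. The accuracy that must be given up is an explicit step function of the exponent allowed in the effort bound. It becomes logarithmic when the effort must stay within a constant factor of the clairvoyant one. To our knowledge, this trade-off has not been studied before. The controller borrows the multiscale idea of [10–12], arranged so that each discarded scale costs barely more than two tolerances. A perturbation made of accelerating steps shows that no causal controller does better.

## Notation

- $\mathbb R^+=[0,\infty)$. Signals on $\mathbb R^+$ are extended by zero to $t<0$, unless stated otherwise.
- $\|f\|_\infty$ is the essential supremum of $|f|$, and $\|d\|_\infty=\max_i\|d_i\|_\infty$ for a vector signal. The set of $d$ with values in $\mathbb R^n$ and finite norm is $L^\infty_n$.
- $If(t)=\int_0^tf(s)\,ds$, and $\mathcal Mf(t)=\sup_{0<\ell\le1}\ell^{-1}\int_{t-\ell}^t|f(s)|\,ds$. Thus $\mathcal Mf\le\|f\|_\infty$.
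- $\Pi$ is the space of polynomials of degree at most $n-1$.
- $\rho(s)=\min\{1,\max\{0,s\}\}$, and $\mathbf 1_G$ is the indicator of a set $G$.

## 2. Preliminaries

Throughout, $n\ge2$, and $\eta\in(0,1)$ is a tolerance parameter.

### 2.1. Rates and windows

**Assumption 1.** The function $\psi\in C^n(\mathbb R^+)$ is nondecreasing and unbounded, $\psi(0)\ge1$, and for some $B>0$,
$$|\psi^{(k)}|\le B\psi^{1+k/n},\qquad k=1,\dots,n.$$

This assumption is in force in the whole paper. It holds for $1+t$, for $e^{\alpha t}$ with $\alpha>0$, and for $e^{t^2}$. We put $\psi(t)=\psi(0)$ for $t<0$ and write $\varepsilon=1/\psi$. The case $k=1$ shows that $\psi^{-1/n}$ is Lipschitz with constant $B/n$, and that $\dot\varepsilon(t)\to0$.

**Definition 1.** A *window* is a nonincreasing function $T\in C^n(\mathbb R^+)$ with values in $(0,1/3]$ such that, for all $t\ge0$,
$$|T^{(k)}(t)|\le T(t)^{1-k}\quad(1\le k\le n),\qquad \varepsilon(t-3T(t))\le(1+\eta)\varepsilon(t).$$

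### 2.2. Auxiliary properties

**Lemma 1.** There is $c_0=c_0(n,B,\eta)>0$ with the following property. Let $a>0$, $\gamma\ge1/n$ and $a(1+\gamma)\le c_0$. Let $\lambda\in C^n(\mathbb R^+)$ be nonincreasing, with values in $(0,1]$ and $|\lambda^{(k)}|\le\lambda$ for $k\le n$. Then $T=a\lambda\psi^{-\gamma}$ is a window.

*Proof.* The chain and product rules give $|T^{(k)}|\le C(1+\gamma)^k\psi^{k/n}T$ with $C=C(n,B)$. Since $T\psi^{1/n}\le a$, we get $T^{k-1}|T^{(k)}|\le Cc_0^k$. The Lipschitz property of $\psi^{-1/n}$ gives $\varepsilon(t-3T(t))\le(1+3aB/n)^n\varepsilon(t)$. It remains to take $c_0$ small. ∎

**Lemma 2.** There exist $\delta\in(0,1/4)$ and $K\in C_c^\infty((\delta,1))$ such that
$$\int K=1,\qquad\int s^iK(s)\,ds=0\quad(1\le i\le n-1),\qquad\int|K|\le1+\eta .$$

*Proof.* The monomials are linearly independent on $(1/2,1)$. Hence there are $g_1,\dots,g_{n-1}\in C_c^\infty((1/2,1))$ such that, for $0\le i\le n-1$, the moment $\int s^ig_l$ equals $1$ if $i=l$ and $0$ otherwise. Take $K_0\ge0$ in $C_c^\infty((\delta,2\delta))$ with unit integral, and set $K=K_0-\sum_l\left(\int s^lK_0\right)g_l$. The moment conditions hold, and $\int|K|\le1+2\delta\sum_l\int|g_l|$. Take $\delta$ small. ∎

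**Lemma 3.** Let $g\in C_c^\infty((\alpha,\beta))$ with $0\le\alpha<\beta\le1$, let $T$ be a window, and let $f$ be measurable and locally bounded on $\mathbb R$. Then $F(t)=\int g(s)f(t-sT(t))\,ds$ belongs to $C^n(\mathbb R^+)$, and
$$|F^{(k)}(t)|\le C\,T(t)^{-k}\sup_{[t-\beta T(t),\,t-\alpha T(t)]}|f|,\qquad0\le k\le n,$$
where $C$ depends only on $g$ and $n$.

*Proof.* Write $F(t)=\int T(t)^{-1}g\big((t-\tau)/T(t)\big)f(\tau)\,d\tau$ and differentiate under the integral. The inequalities $|T^{(k)}|\le T^{1-k}$ and the claimed estimate are invariant under a change of time unit. We may thus assume $T(t)=1$ at the instant considered. The derivatives of the kernel at this instant are then bounded in terms of $g$ and $n$, and they vanish for $\tau$ outside the stated interval. ∎

Fix $K$ and $\delta$ from Lemma 2. For a window $T$, define the causal filter
$$P_Tf(t)=\int K(s)f(t-sT(t))\,ds.$$
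The moment conditions give $P_Tp=p$ for every $p\in\Pi$.

Let $1\le i\le n$, and let $p$ be the Taylor polynomial of $I^if$ at $t$, of degree $i-1$. The integral form of the remainder gives
$$|I^if-p|\le\ell^i\mathcal Mf(t)\quad\text{on }[t-\ell,t],\qquad0<\ell\le1.\tag{1}$$
If $i\le k\le n$, then $p^{(k)}=0$. If $k<i$, then $(I^if-p)^{(k)}(t)=0$. Applying Lemma 3 to $I^if-p$, we obtain
$$\begin{aligned}|(P_TI^if)^{(k)}(t)|&\le CT(t)^{i-k}\mathcal Mf(t),&&i\le k\le n,\\ |(I^if-P_TI^if)^{(k)}(t)|&\le CT(t)^{i-k}\mathcal Mf(t),&&0\le k<i.\end{aligned}\tag{2}$$

## 3. Problem statement

Consider the system
$$\dot x_i=x_{i+1}+d_i,\quad i=1,\dots,n,\qquad x_{n+1}:=u,\qquad x(0)=0,\tag{3}$$
where $d\in L^\infty_n$ and $u$ is locally essentially bounded. Introduce
$$y=I^nu,\qquad w=-\sum_{i=1}^nI^id_i,\qquad f_k=\sum_{i=k+1}^nI^id_i .$$
Integration of (3) gives
$$x_1=y-w,\qquad I^kx_{k+1}=y+f_k\quad(1\le k\le n).\tag{4}$$
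The signal $w=I^nu-x_1$ does not depend on the control, and it can be computed from the past input and the measured $x_1$.

**Definition 2.** A *comparison solution* for $d$ is a solution $x^*$ of (3), with this $d$ and any input $u^*=x^*_{n+1}$, such that $|x_1^*(t)|\le\varepsilon(t)$ for all $t\ge0$. The *clairvoyant cost* $J_r(d)\in[0,\infty]$ is the infimum of $\|x^*_{r+1}\|_\infty$ over all comparison solutions.

A *causal controller* is any map $d\mapsto u$ on $L^\infty_n$ such that perturbations that agree a.e. on $[0,t]$ produce inputs that agree a.e. on $[0,t]$. It is *linear* if this map is linear. Every well-posed deterministic state or output feedback, static or dynamic, defines a causal controller.

Fix $r\in\{2,\dots,n\}$ and $\Delta>0$, and let $\mathcal D=\{d:\|d\|_\infty\le\Delta\}$. The *accuracy loss* of a controller is
$$\kappa(t)=\psi(t)\sup_{d\in\mathcal D}|x_1(t)|.$$

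**Definition 3.** A causal controller has *overhead* $(R,\theta)$, where $R\ge1$ and $\theta\ge0$, if
$$|x_{r+1}(t)|\le R\,\psi(t)^\theta\big(1+J_r(d)\big)\quad\text{for all }d\in\mathcal D\text{ and a.e. }t\ge0.$$
It *preserves boundedness* if $\|x_{r+1}\|_\infty<\infty$ for every $d\in\mathcal D$ with $J_r(d)<\infty$.

The goal is to find the least accuracy loss compatible with each of these requirements.

## 4. Control in continuous time

For a window $T$, let $G_T$ consist of all $s<0$, together with all $s\ge0$ such that
$$\min_{p\in\Pi}\ \max_{[s-T(s),\,s]}|w-p|\le(1+2\eta)\varepsilon(s).\tag{5}$$
Both sides are continuous in $s$, so $G_T$ is measurable. The test (5) asks whether a motion with zero input could have followed $w$ over the last window, almost within the tolerance.

Fix $\varphi\ge0$ in $C_c^\infty((0,\delta))$ with unit integral. For windows $S\le T$, define
$$\chi_{T,S}(t)=\int\varphi(s)\mathbf 1_{G_T}(t-sS(t))\,ds,\qquad h_{T,S}=\chi_{T,S}\,(P_Sw-P_Tw).$$

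Choose $\theta\ge0$, $Q\ge2$ and $0<c\le c_0/(1+\theta)$, and put
$$q=Q\psi^{\theta/r},\qquad T_j=c\,\psi^{-1/r}q^{-j},\qquad j\ge1.$$
Each $T_j$ is a window by Lemma 1, because $c2^{-j}(2+j\theta)\le c(1+\theta)$. With $\chi_j=\chi_{T_j,T_{j+1}}$ and $D_j=P_{T_{j+1}}w-P_{T_j}w$, the control law is
$$u=y^{(n)},\qquad y=P_{T_1}w+\sum_{j\ge1}(1-\chi_j)D_j,\qquad w=I^nu-x_1.\tag{6}$$
Thus the correction $D_j$ is used only when the test fails on the window $T_j$.

**Remark 1.** The law (6) needs no bound on $d$. Adding an element of $\Pi$ to $w$ changes neither the tests nor $u$. For $t\ge1$, the integration in $I^nu$ may therefore start at $t-1$, so $u(t)$ depends only on $x_1$ and $u$ over the last unit of time. △

**Remark 2.** A known nonzero initial state can be treated by subtracting a solution of the unperturbed chain that is steered from this state to the origin on $[0,1]$. The results then apply to the difference, which equals $x$ for $t\ge1$. △

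Put $a_\eta=2(1+2\eta)^3$.

**Theorem 1.** For every $d\in L^\infty_n$, the closed loop (3), (6) has a unique solution on $\mathbb R^+$, and $u$ is continuous. For all $t\ge0$,
$$\psi(t)|x_1(t)|\le8nc\|d\|_\infty+a_\eta\cdot\begin{cases}\lceil(r-1)/\theta\rceil-1,&\theta>0,\\[2pt] \dfrac{(r-1)\ln\psi(t)}{r\ln Q},&\theta=0.\end{cases}\tag{7}$$
Moreover, for every comparison solution $x^*$, every $k=1,\dots,r$ and all $t\ge0$,
$$|x_{k+1}(t)|\le C\,q(t)^k\big(1+\|d\|_\infty+\mathcal Mx^*_{k+1}(t)\big),\tag{8}$$
where $C$ depends only on $n,\eta,c,K,\varphi$.

**Corollary 1.** Take $r=n$ and $\theta=0$. For every $d\in L^\infty_n$, as $t\to\infty$,
$$x_1=O(\ln\psi/\psi),\qquad x_{k+1}=O(\psi^{k-1})\quad(1\le k\le n).$$
In particular, $x_2$ is bounded. Each of $x_3,\dots,x_n,u$ is bounded if it is bounded along some comparison solution. If a comparison solution $x^*$ has a bounded input, then $x(t)-x^*(t)\to0$.

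Two features of these estimates should be noted:

- The bound (8) is local in time. A large excursion of $x^*_{k+1}$ stops affecting it after one unit of time.
- For $\psi=e^{t^2}$, the state $x_1$ converges faster than any exponential under every bounded perturbation, despite the logarithm.

The proof rests on the following estimates. In them, $C$ depends only on $n,K,\varphi$.

**Lemma 4.** Let $S\le T$ be windows, $d\in L^\infty_n$, $t\ge0$ and $1\le k\le n$. All functions below are evaluated at $t$.

- (a) $|P_Tw-w|\le2n\|d\|_\infty T$. If $n\|d\|_\infty T\le\varepsilon$, then $t\in G_T$.
- (b) $|(P_Tw+f_k)^{(k)}|\le C\|d\|_\infty T^{1-k}$.
- (c) $|h_{T,S}|\le a_\eta\varepsilon$ and $|h_{T,S}^{(k)}|\le C\varepsilon S^{-k}$.

If $x^*$ is a comparison solution and $A_k=\mathcal Mx^*_{k+1}+n\|d\|_\infty$, then also:

- (d) $A_k(3T)^k\le\eta\varepsilon$ implies $[t-T(t),t]\subset G_T$.
- (e) $|(P_Tw+f_k)^{(k)}|\le C(A_k+\varepsilon T^{-k})$.

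*Proof.* (a) By (1), there is $p\in\Pi$ with $p(t)=w(t)$ and $|w-p|\le n\|d\|_\infty T(t)$ on $[t-T(t),t]$. Both claims follow, since $P_Tp=p$ and $\int|K|\le2$.

(b) Apply (2) to $P_Tw+f_k=-\sum_{i\le k}P_TI^id_i+(f_k-P_Tf_k)$, and use $T\le1$.

(c) If $G_T$ does not meet $[t-\delta S(t),t]$, then $\chi_{T,S}$ and its derivatives vanish at $t$ by Lemma 3, and there is nothing to prove.

Otherwise take $s$ in the intersection. Let $p$ be a minimizer in (5), or $p=0$ if $s<0$. For $s\ge0$ we have $s-T(s)\le t-T(t)$, because $T$ is nonincreasing. In both cases,
$$|w-p|\le(1+2\eta)(1+\eta)\varepsilon(t)\quad\text{on }[t-T(t),\,t-\delta S(t)].$$
This interval contains all data used by $P_T$ and $P_S$ at time $t$, since $K$ is supported in $(\delta,1)$. With this fixed $p$, the identity
$$P_Sw-P_Tw=P_S(w-p)-P_T(w-p)$$
holds at all times. At $t$, its modulus is at most $2(1+\eta)^2(1+2\eta)\varepsilon\le a_\eta\varepsilon$. By Lemma 3, its $i$th derivative at $t$ is at most $C\varepsilon S^{-i}$ in modulus. Also $0\le\chi_{T,S}\le1$ and $|\chi_{T,S}^{(i)}|\le CS^{-i}$. The product rule gives (c).

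(d) By (4),
$$w=I^kx^*_{k+1}-f_k-x_1^*.\tag{9}$$
On $[t-3T(t),t]$ we have $|x_1^*|\le(1+\eta)\varepsilon(t)$. By (1), the function $I^kx^*_{k+1}-f_k$ is within $A_k(t)(3T(t))^k\le\eta\varepsilon(t)$ of some $p\in\Pi$ on this interval. Hence $|w-p|\le(1+2\eta)\varepsilon(t)$ there.

Let $s\in[t-T(t),t]$ with $s\ge0$. Since $|\dot T|\le1$, we have $T(s)\le2T(t)$, so $[s-T(s),s]\subset[t-3T(t),t]$. As $\varepsilon(t)\le\varepsilon(s)$, the test (5) holds at $s$.

(e) By (9), $P_Tw+f_k=P_TI^kx^*_{k+1}+(f_k-P_Tf_k)-P_Tx_1^*$. Apply (2) to the first two terms and Lemma 3 to the last. ∎

*Proof of Theorem 1.* **Well-posedness.** Along any solution of (3), the signal $I^nu-x_1$ is determined by $d$ alone. Hence (6) allows at most one input.

By Lemma 4(a), on any compact time interval $\chi_j\equiv1$ for all large $j$. The sum in (6) is therefore locally finite, and $y\in C^n$. Each $P_{T_j}w$ vanishes near $t=0$, so $y$ does too. Consequently $u=y^{(n)}$ satisfies $I^nu=y$ and gives a solution. The kernels and their derivatives use only past values of $w$, so the controller is causal.

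Write $h_j=\chi_jD_j$. For any $m\ge1$, telescoping gives
$$y=P_{T_m}w-\sum_{j<m}h_j+\sum_{j\ge m}(1-\chi_j)D_j.\tag{10}$$

**Accuracy.** Since $T_{j+1}\le T_j/2$, Lemma 4(a) gives $|D_j|\le3n\|d\|_\infty T_j$. From (4), (10) and Lemma 4(a),(c),
$$|x_1|\le(m-1)a_\eta\varepsilon+8n\|d\|_\infty T_m .$$
If $\theta>0$, take $m=\lceil(r-1)/\theta\rceil$. If $\theta=0$, take $m=1+\lfloor(r-1)\ln\psi(t)/(r\ln Q)\rfloor$. In both cases $T_m(t)\le c\,\varepsilon(t)$, which proves (7).

**Effort.** Fix $t$, $k\le r$ and $x^*$. Let $m\ge1$ be the smallest index such that
$$A_k(t)(3T_m(t))^k\le\eta\varepsilon(t).$$
For every $j\ge m$, Lemma 4(d) gives $[t-T_j(t),t]\subset G_{T_j}$. Lemma 3, applied to $1-\mathbf 1_{G_{T_j}}$, shows that $1-\chi_j$ and its first $n$ derivatives vanish at $t$. The last sum in (10) thus contributes nothing to $y^{(k)}(t)$. By (4) and Lemma 4(c),(e),
$$|x_{k+1}(t)|\le|(P_{T_m}w+f_k)^{(k)}(t)|+\sum_{j<m}|h_j^{(k)}(t)|\le C\big(A_k+\varepsilon T_m^{-k}\big),$$
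where we used $\sum_{j<m}T_{j+1}^{-k}\le2T_m^{-k}$.

If $m=1$, then $\varepsilon T_1^{-k}=c^{-k}q^k\psi^{k/r-1}\le c^{-k}q^k$. If $m>1$, minimality gives
$$\varepsilon T_m^{-k}=q^k\varepsilon T_{m-1}^{-k}\le3^k\eta^{-1}q^kA_k .$$
This proves (8). ∎

*Proof of Corollary 1.* Here $q=Q$ is constant. The estimate of $x_1$ is (7), and the statement on boundedness follows from (8).

Take the window $S=c'\varepsilon$, with $0<c'\le c_0/2$ and $2nc'\|d\|_\infty\le1$. By Lemma 4(a),(b), the input $(P_Sw)^{(n)}$ generates a comparison solution with $x^*_{k+1}=O(\psi^{k-1})$. By (8), the same bounds hold for $x_{k+1}$.

Finally, let $u^*$ be bounded. Then $x_1-x_1^*$ tends to zero and has the bounded $n$th derivative $u-u^*$. By the Landau–Kolmogorov inequalities on $[t,\infty)$, its intermediate derivatives $x_i-x_i^*$ tend to zero. ∎

## 5. Optimality of the control

The next two results hold for every $2\le r\le n$ and $\Delta>0$. Their lower bounds use only the perturbation $d_1$.

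**Theorem 2.**

- (i) Let $\theta>0$. Over all $R$ and all causal controllers with overhead $(R,\theta)$,
$$\inf\ \limsup_{t\to\infty}\kappa(t)=\inf\ \sup_{t\ge0}\kappa(t)=2\left\lceil\frac{r-1}{\theta}\right\rceil-2.$$
- (ii) Let $\Lambda(R)$ be the infimum of $\limsup_{t\to\infty}\kappa(t)/\ln\psi(t)$ over causal controllers with overhead $(R,0)$. Then $\Lambda(R)>0$ for every $R$, and
$$\lim_{R\to\infty}\Lambda(R)\ln R=2(r-1).$$
- (iii) Let $0\le\theta<r-1$. Every linear causal controller with overhead $(R,\theta)$ satisfies
$$\kappa(t)\ge\tfrac{\Delta}{2}(2R)^{-1/r}\psi(t)^{(r-1-\theta)/r}$$
for all large $t$. For sufficiently large $R$, a linear controller attains this order.

**Theorem 3.**

- (i) Over causal controllers that preserve boundedness,
$$\inf\ \limsup_{t\to\infty}\kappa(t)=\inf\ \sup_{t\ge0}\kappa(t)=2.$$
- (ii) Suppose a causal controller satisfies $\|x_{r+1}\|_\infty\le\Gamma(J_r(d))$ for all $d\in\mathcal D$ of finite cost, where $\Gamma:\mathbb R^+\to\mathbb R^+$ is nondecreasing. Then $\kappa(t)\to\infty$.
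- (iii) Suppose a linear causal controller satisfies $\limsup_{t\to\infty}\kappa(t)<\infty$. Then it makes $x_{r+1}$ unbounded for some $d\in\mathcal D$ for which the input $u\equiv0$ gives $|x_1|\le\varepsilon$ and $x_2=\dots=x_n=0$.

In words:

- Any loss above $2$ is enough to keep $x_{r+1}$ bounded whenever a comparison solution does.
- No constant loss makes this bound uniform in the clairvoyant cost.
- An affine bound in this cost takes a logarithmic loss, or a power of $\psi$ if the controller is linear.

For the lower bounds we identify a Lipschitz function $w$, with $w(0)=0$, with the perturbation $d=(-\dot w,0,\dots,0)$. Then $x_1=y-w$ and $x_{r+1}=y^{(r)}$, and we call $y$ the *response* to $w$. If a smooth function $z$ vanishes near $0$ and $|z-w|\le\varepsilon$, then $J_r(\pm w)\le\|z^{(r)}\|_\infty$.

Fix $t_*\ge1$ such that $|\dot\varepsilon|\le\Delta$ on $[t_*,\infty)$. For a given $t\ge t_*$, put
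$$\mu=\varepsilon(t),\qquad\tau=2\mu/\Delta.$$
By the choice of $t_*$,
$$\mu-\mu\rho\big(2(s-t)/\tau\big)=\max\{0,\mu-\Delta(s-t)\}\le\varepsilon(s),\qquad s\ge t.\tag{11}$$

**Lemma 5.** There is a constant $C_r$, depending only on $r$, with the following property. Let $t\ge t_*$, and let $\Gamma:\mathbb R^+\to\mathbb R^+$ be nondecreasing. Suppose a causal controller satisfies $|x_{r+1}|\le\Gamma(J_r(d))$ a.e. on $[0,t]$, for all $d\in\mathcal D$ of finite cost. If $L\ge1$ and
$$\beta_0=1,\qquad\beta_i\le\beta_{i-1}/4\quad(1\le i\le L),\qquad\beta_L\ge\tfrac2\Delta\psi(t)^{-(r-1)/r},$$
then
$$\kappa(t)\ge2L-\sum_{i=1}^L\beta_i^r\,\Gamma\big(C_r\beta_{i-1}^{-r}\big).$$

*Proof.* Put $\ell_i=\beta_i\mu^{1/r}$ and $t_i=t-\ell_i$ for $0\le i\le L$, and let $t_{L+1}=t$. The last hypothesis says that $\ell_L\ge\tau$. For $1\le i\le L$, define
$$w_i(s)=2\mu\sum_{j=1}^i\rho\Big(\frac{s-t_j}{\tau}\Big)-\mu\rho\Big(\frac{2(s-t)}{\tau}\Big).$$
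The $j$th step takes place on $[t_j,t_j+\tau]$ and is completed by time $t$. For $2\le j\le L$,
$$t_j-(t_{j-1}+\tau)\ge\ell_{j-1}-2\ell_j\ge\ell_{j-1}/2.$$
The steps therefore do not overlap, and $\pm w_i\in\mathcal D$. Moreover, the interval $E_j=[t_j-\ell_{j-1}/2,\,t_j]$ comes after the $(j-1)$th step, and $E_1\subset(t-1,t)$.

Let $z_i$ be the nondecreasing function that starts at zero, rises by $\mu$ on $E_1$ and by $2\mu$ on each of $E_2,\dots,E_i$, and is constant elsewhere. Each rise is a rescaled copy of one fixed $C^\infty$ transition.

The difference $z_i-w_i$ reaches $\mu$ just before each step and falls to $-\mu$ during it. Hence $|z_i-w_i|\le\mu\le\varepsilon$ on $[0,t]$. After $t$, the bound $|z_i-w_i|\le\varepsilon$ follows from (11). Consequently,
$$J_r(\pm w_i)\le\|z_i^{(r)}\|_\infty\le C_r\mu\ell_{i-1}^{-r}=C_r\beta_{i-1}^{-r}.$$

Let $y^\pm$ be the responses to $\pm w_L$, and let $v=(y^+-y^-)/2$. By causality, $v=0$ on $[0,t_1]$. Since $w_L=w_i$ on $[0,t_{i+1}]$, causality also gives $|v^{(r)}|\le\Gamma(C_r\beta_{i-1}^{-r})$ a.e. on $[t_i,t_{i+1}]$. By Taylor's formula,
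$$|v(t)|\le\sum_{i=1}^L\ell_i^r\,\Gamma(C_r\beta_{i-1}^{-r})=\mu\sum_{i=1}^L\beta_i^r\,\Gamma(C_r\beta_{i-1}^{-r}).$$
Half the difference of the two values of $x_1(t)$ equals $v(t)-2L\mu$, and its modulus is at most $\kappa(t)\mu$. The claim follows. ∎

For linear controllers we use the pulse
$$\pi_{t,\ell}(s)=\mu\rho\Big(\frac{s-t+\ell}{\ell}\Big)-\mu\rho\Big(\frac{2(s-t)}{\tau}\Big),\qquad\mu/\Delta\le\ell\le1.$$
It belongs to $\mathcal D$. By (11) we have $|\pi_{t,\ell}|\le\varepsilon$, so its clairvoyant cost is zero. On $[0,t]$, the multiple $(\Delta\ell/\mu)\pi_{t,\ell}$ agrees with an element of $\mathcal D$. Hence the response $y$ of a linear causal controller to $\pi_{t,\ell}$ satisfies
$$y=0\text{ on }[0,t-\ell],\qquad|y(t)-\mu|\le\frac{\kappa(t)\mu^2}{\Delta\ell}.\tag{12}$$

*Proof of Theorem 2.* Consider a controller with overhead $(R,\theta)$. Apply Lemma 5 with $\Gamma(J)=R\psi(t)^\theta(1+J)$ and $\beta_i=b^{-i}$, where
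$$b^r=C_*R\psi(t)^\theta/\eta,\qquad C_*=\max\{4^r,1+C_r\}.$$
Then $b\ge4$, and each term of the sum in Lemma 5 is at most $\eta$. The largest admissible $L$ gives
$$\kappa(t)\ge(2-\eta)\left\lfloor\frac{(r-1)\ln\psi(t)+r\ln(\Delta/2)}{\theta\ln\psi(t)+\ln(C_*R/\eta)}\right\rfloor,\qquad t\ge t_*.\tag{13}$$
This inequality is trivial when the integer part is not positive.

(i) Put $N=\lceil(r-1)/\theta\rceil$. The fraction in (13) tends to $(r-1)/\theta>N-1$. Since $\eta$ is arbitrary, $\liminf_{t\to\infty}\kappa(t)\ge2(N-1)$.

Conversely, (8) with $k=r$ shows that the law (6) has overhead $(C(1+\Delta)Q^r,\theta)$. By (7), it has $\kappa\le a_\eta(N-1)+8nc\Delta$ at all times. Let $\eta$ and $c$ tend to zero.

(ii) By (13),
$$\Lambda(R)\ge\frac{(2-\eta)(r-1)}{\ln(C_*R/\eta)}>0.$$
For the converse, fix $\eta$ and $c$. The constant $C$ in (8) does not depend on $Q$, so for large $R$ we may take $Q^r=R/(C(1+\Delta))$. Then (7) gives
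$$\Lambda(R)\le\frac{a_\eta(r-1)}{\ln R-\ln(C(1+\Delta))}.$$
Multiply both bounds by $\ln R$, let $R\to\infty$, and then let $\eta\to0$.

(iii) Take $\ell=\big(\mu/(2R\psi(t)^\theta)\big)^{1/r}$. Since $1+\theta<r$, we have $\mu/\Delta\le\ell\le1$ for large $t$. The pulse $\pi_{t,\ell}$ has zero cost, so its response satisfies $|y(t)|\le R\psi(t)^\theta\ell^r=\mu/2$. By (12), $\kappa(t)\ge\Delta\ell/(2\mu)$, which is the stated bound.

Conversely, consider the linear law $y=P_{T_1}w$. By Lemma 4(a), it has $\kappa=O(\psi^{(r-1-\theta)/r})$. By Lemma 4(e), it has overhead $(R,\theta)$ for large $R$. ∎

*Proof of Theorem 3.* **(i), upper bound.** We use two windows and halve the longer one when its test fails. Fix $0<c\le c_0/2$ and put
$$S=c\,\psi^{-1},\qquad T=c\,\lambda\,\psi^{-1/r},\qquad y=P_Sw-h_{T,S},\qquad u=y^{(n)}.$$
To define $\lambda$, choose $H>0$ and a smooth nonincreasing function $\zeta$ on $[0,H]$ that equals $1$ near $0$ and $1/2$ near $H$, with $|\zeta^{(k)}|\le\zeta$ for $k\le n$. This is possible for large $H$.

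Set $\lambda=1$ on $[0,H]$. On $[iH,(i+1)H]$, $i\ge1$, set $\lambda(t)=\lambda(iH)\zeta(t-iH)$ if
$$[(i-1)H,iH]\not\subset G_T\qquad\text{and}\qquad\lambda(iH)\ge2\psi(iH)^{-(r-1)/r}.\tag{14}$$
Otherwise keep $\lambda$ constant on this interval.

This rule is causal. For each $d$, the functions $S$ and $T$ are windows by Lemma 1, and the second condition in (14) ensures $S\le T$. As in Theorem 1, $y$ is of class $C^n$ and vanishes near $0$. Lemma 4(a),(c) gives $\kappa\le a_\eta+2nc\Delta$, which can be made arbitrarily close to $2$.

Let $J_r(d)<\infty$, and choose a comparison solution with $A_r\le\bar A<\infty$. By Lemma 4(d), $t\in G_T$ whenever $\bar A(3c\lambda(t))^r\le\eta$. Hence $\lambda$ is halved only finitely often, and it ends at a constant $\lambda_\infty>0$.

The second condition in (14) then holds for all large $i$, so the first must fail for all large $i$. Thus $\chi_{T,S}=1$ and $y=P_Tw$ from some time on. From that time, Lemma 4(e) gives $|x_{r+1}|\le C(\bar A+(c\lambda_\infty)^{-r})$. Before it, $x_{r+1}$ is bounded by continuity.

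**(i), lower bound.** Suppose that $\kappa(t)\le2-\eta$ for all $t\ge s_0$, for some $\eta\in(0,1)$. Increase $s_0$ so that $s_0\ge t_*$ and $\tau\le\mu^{1/r}/4$ for all $t\ge s_0$. Let $s_i=s_0+3i$, $i\ge1$, and let $\mu_i,\tau_i$ be the values of $\mu,\tau$ at $t=s_i$.

Let $\bar w_i,\bar z_i$ be the functions $w_1,z_1$ from the proof of Lemma 5, built with $t=s_i$, $L=1$ and $\ell_1=\tau_i$. Both vanish before $s_i-1$, and both equal $\mu_i$ after $s_i+1$. Therefore, for any signs $\sigma_i\in\{-1,1\}$, the function $w=\sum_i\sigma_i\bar w_i$ belongs to $\mathcal D$, and $z=\sum_i\sigma_i\bar z_i$ shows that $J_r(w)\le C_r$.

Choose the signs successively. Given the earlier ones, let $v$ be half the difference of the responses for $\sigma_i=1$ and $\sigma_i=-1$. Up to time $s_i$, these responses do not depend on the later signs. We have $v=0$ on $[0,s_i-\tau_i]$ and $|v(s_i)-2\mu_i|\le(2-\eta)\mu_i$, so $v(s_i)\ge\eta\mu_i$. By Taylor's formula, one of the two signs gives
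$$\operatorname*{ess\,sup}_{[s_i-\tau_i,\,s_i]}|x_{r+1}|\ge\eta\mu_i\tau_i^{-r}=\eta(\Delta/2)^r\psi(s_i)^{r-1}.$$
With these signs $x_{r+1}$ is unbounded, although $J_r(w)\le C_r$. The controller does not preserve boundedness.

**(ii)** Given $L$, choose successively $0<\beta_i\le\beta_{i-1}/4$ such that $\beta_i^r\Gamma(C_r\beta_{i-1}^{-r})\le1$. These numbers do not depend on $t$. Lemma 5 gives $\kappa(t)\ge L$ for all large $t$.

**(iii)** Let $\kappa(t)\le\kappa_0$ for $t\ge s_0\ge t_*$, where $\kappa_0\ge1$. Take $s_0$ so large that $\kappa_0\tau_i\le1$ for all $i$. Repeat the choice of signs with $\bar w_i=\pi_{s_i,\kappa_0\tau_i}$. These pulses have disjoint supports, so $|w|\le\varepsilon$, and the input $u\equiv0$ has the stated properties.

By linearity, on $[0,s_i]$ the function $v$ is the response to $\bar w_i$ alone. By (12), $v(s_i)\ge\mu_i/2$. One of the two signs therefore produces a peak of $|x_{r+1}|$ of at least $\mu_i(\kappa_0\tau_i)^{-r}/2$ before time $s_i$. These peaks tend to infinity. ∎

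## 6. Special cases

### 6.1. Second-order system

For $n=r=2$, the constrained variable is $u$. By Theorem 2(i), the infimal loss is $0$ for $\theta\ge1$. It is $2$ for $1/2\le\theta<1$, and $4$ for $1/3\le\theta<1/2$.

Take $\psi=1+t$ and $\theta=0$. The best worst-case error is then of order $\ln t/t$, while for linear controllers it is of order $t^{-1/2}$.

### 6.2. Third-order system

For $n=3$, one can constrain either $x_3$ or $u$. The infimal losses are as follows.

| Infimal loss | $0$ | $2$ | $4$ | $6$ |
|---|---|---|---|---|
| $x_3$ constrained ($r=2$) | $\theta\ge1$ | $\frac12\le\theta<1$ | $\frac13\le\theta<\frac12$ | $\frac14\le\theta<\frac13$ |
| $u$ constrained ($r=3$) | $\theta\ge2$ | $1\le\theta<2$ | $\frac23\le\theta<1$ | $\frac12\le\theta<\frac23$ |

By (8), the single law (6) with $r=3$ and $\theta=0$ has constant overhead in both $x_3$ and $u$. Its logarithmic loss is of optimal order for each of the two requirements separately.

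## 7. Illustrative examples

**Example 1.** Let $n=3$, $\psi=1+t$ and $\phi=(\psi^2-1)/2$, and take
$$w=\frac{\sin\phi}{\psi},\qquad d_1=-\dot w,\qquad d_2=d_3=0.$$
Then $\|d\|_\infty\le2$, and $u^*\equiv0$ gives the comparison solution $x^*=(-w,0,0)$. Under the law of Corollary 1, the input is bounded and the whole state tends to zero.

The third-order law of [1] uses positive gains $\lambda_i$, the variable $\sigma_2=x_2+\lambda_1\psi x_1$, and a further variable $\sigma_3$. Its closed loop is
$$\begin{aligned}\dot\sigma_3&=-\lambda_3\psi^4\sigma_3+\lambda_1(\lambda_2\psi^3+1)d_1,\\ \dot\sigma_2&=-\lambda_2\psi^2\sigma_2+\sigma_3+\lambda_1\psi d_1,\\ \dot x_1&=-\lambda_1\psi x_1+\sigma_2+d_1.\end{aligned}$$
In each equation, taken in this order, the ratio of forcing to damping tends to zero. Hence $\sigma_3,\sigma_2,x_1\to0$.

Suppose that $x_3$ is bounded. Since $y=x_1+w\to0$ and $\ddot y=x_3$, we get $x_2=\dot y\to0$. Then $\psi x_1=(\sigma_2-x_2)/\lambda_1\to0$, so $\psi y=\sin\phi+o(1)$. But $d(\psi y)/d\phi=y/\psi+x_2\to0$, a contradiction. Thus $x_3$ is unbounded for every choice of positive gains.

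**Example 2.** Let $d=\bar d+(g,0,\dots,0)$. Assume that each $\bar d_i$ is bounded together with its first $n-i$ derivatives, and that $g$ is bounded and measurable with $|Ig|\le\varepsilon/2$. The case $g=0$ is the smooth case considered in [1].

Let $\bar w=-\sum_iI^i\bar d_i$, and choose $t_1>0$ such that $|\bar w|\le\varepsilon/2$ on $[0,t_1]$. Let $z$ be the product of $\bar w$ and a smooth cutoff with values in $[0,1]$ that vanishes near $0$ and equals $1$ after $t_1$. Then $u^*=z^{(n)}$ is bounded and generates a comparison solution. Under the law of Corollary 1, the state and the input are therefore bounded, and
$$x_{k+1}(t)+\sum_{i=1}^k\bar d_i^{(k-i)}(t)\to0,\qquad k=1,\dots,n-1.$$
No smoothness of $g$ and no saturation of $\psi$ are needed.

## 8. Conclusions

For a perturbed chain of integrators, one output feedback makes $x_1$ converge under every bounded perturbation. It also keeps each other state, and the input, bounded whenever some control of accuracy $1/\psi$ does. The accuracy that a causal controller must give up has been determined in three regimes. The infimal loss is $2$ for boundedness alone and $2\lceil(r-1)/\theta\rceil-2$ for an overhead of order $\psi^\theta$. For a constant overhead the loss is logarithmic in $\psi$, with a coefficient asymptotic to $2(r-1)/\ln R$.

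The results assume an exact model and noise-free measurements, and the controllers store past data. Whether the infima are attained is not settled here. Sampled and finite-dimensional implementations are also left open.
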